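# Dimension-free asymptotic normality of kernel estimates in a regression model for random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-design kernel regression with stationary square-integrable errors on $\mathbb Z^d$. We construct one Gaussian white noise whose smoothing approximates the normalized estimator in $L^2$, uniformly over the points of $[0,1]^d$, for all bandwidths with $nh_n\to\infty$. Asymptotic normality therefore holds jointly at any number of points. The only dependence assumption is that the covariances between one error and the 1-Lipschitz functions of its lexicographic past are bounded. This is strictly weaker than Dedecker's projective criterion, and it covers associated fields with summable covariances. We apply the result to nonlinear image restoration.

## 1. Introduction and notations

The purpose of this paper is to show that a kernel estimator with spatially dependent errors is asymptotically Gaussian as a whole, and not only at a fixed finite set of points. Let $d\ge1$ and let $\varepsilon=(\varepsilon_i)_{i\in\mathbb Z^d}$ be a strictly stationary, centred, square-integrable real random field. One observes
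$$Y_i=g(i/n)+\varepsilon_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,\tag{1}$$
and estimates $g$, with a kernel $K$ and a bandwidth $h_n\in(0,1]$, by
$$g_n(x)=\frac{\sum_{i\in\Lambda_n}Y_i\,K\big((x-i/n)/h_n\big)}{\sum_{i\in\Lambda_n}K\big((x-i/n)/h_n\big)},\qquad x\in[0,1]^d.\tag{2}$$

El Machkouri and Stoica [11] proved that $g_n$ is asymptotically normal at finitely many fixed points. They assume Dedecker's criterion (3) below, the bandwidth condition $nh_n^{d+1}\to\infty$, and a kernel which is Lipschitz and bounded below on its support.

Much of the later work concerns Bernoulli fields, that is, stationary functions of an i.i.d. field. El Machkouri, Volný and Wu [12], Biermé and Durieu [2], and Klicnarová, Volný and Wang [15] proved central limit theorems for their sums and weighted sums. Giraudo [13] obtained rates for (2) at one point under moments of order $p>2$. Cuny, Dedecker and Merlevède [8] treat rectangular sums for commuting filtrations.

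Couplings with a white noise were built by Berkes and Morrow [1] for mixing fields, by Bulinski and Shashkin [6] under conditions of association type, and by Bonnerjee and Karmakar [5] for Bernoulli fields. These give almost sure rates, but they require $p>2$ moments and a rate of decay of the dependence. They also apply to (2) only when $nh_n$ grows like a power of $n$. For instance, the error in [5] is $n^{\max(d/p,(d-1)/2)}$ up to logarithms, and it has to be compared with $(nh_n)^{d/2}$. Here we use two moments, and we need no Bernoulli structure, ergodicity or rate of decay.

We realize $\varepsilon$ as the coordinate field on $\mathbb R^{\mathbb Z^d}$, with shifts $(T^k\omega)_i=\omega_{i+k}$ and invariant $\sigma$-algebra $\mathcal I$. Write $|k|=\max_l|k_l|$, let $<_{lex}$ be the lexicographic order, and set
$$V_0^N=\{j\in\mathbb Z^d:\ j<_{lex}0,\ |j|\ge N\},\qquad N\ge1.$$
Let $E_N$ be the conditional expectation given $(\varepsilon_j)_{j\in V_0^N}$. The criterion of Dedecker [9] is
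$$\sum_{k\in V_0^1}\|\varepsilon_kE_{|k|}(\varepsilon_0)\|_1<\infty.\tag{3}$$
It holds for martingale-difference fields and under the strong mixing conditions of [9, 11].

A function on $\mathbb R^{\mathbb Z^d}$ is *local* if it depends on finitely many coordinates. We denote by $\mathrm{Lip}(G)$ the least $c$ such that $|G(\omega)-G(\omega')|\le c\sum_j|\omega_j-\omega'_j|$. Let $\mathcal L_N$ be the set of local functions with $\mathrm{Lip}(G)\le1$ which depend only on coordinates in $V_0^N$, and put
$$\theta(N)=\sup_{G\in\mathcal L_N}E(\varepsilon_0G).$$
Our dependence assumption is
$$\theta(1)<\infty.\tag{4}$$
If only linear functions $G$ were allowed, (4) would be the absolute summability of the covariances. The coefficient $\theta$ is a one-site, one-sided relative of those of Doukhan and Louhichi [10] and of Bulinski and Suquet [7].

Throughout, $\|\cdot\|$ is the Euclidean or $\ell^2$ norm, $\|\cdot\|_p$ is the $L^p$ norm, and $W_2$ is the quadratic Wasserstein distance between the laws of two random vectors. For a sequence $a=(a_i)_{i\in\mathbb Z^d}$ we write $\langle a,\varepsilon\rangle=\sum_ia_i\varepsilon_i$ and $a^k=(a_{i-k})_i$. With $e_1,\dots,e_d$ the unit vectors, we set
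$$\|\nabla a\|^2=\sum_{l=1}^d\|a^{e_l}-a\|^2,\qquad D_m(a)=\max_{|k|<m}\|a^k-a\|\le dm\|\nabla a\|.$$

## 2. Main results

**Definition.** *A white noise is a field $\zeta=(\zeta_i)_{i\in\mathbb Z^d}$ of independent $\mathcal N(0,1)$ variables. A coupling is a joint law for $\varepsilon$ and a white noise $\zeta$. It is stationary if it is invariant under simultaneous shifts of the two fields.*

We assume nothing about $g$, and the following about the kernel.

**A)** $K$ is non-negative, bounded, compactly supported and almost everywhere continuous. It has integral 1 and is bounded away from zero near the origin.

Define the weights
$$w_i(x)=(nh_n)^{d/2}\,\frac{K((x-i/n)/h_n)\,\mathbf 1_{\Lambda_n}(i)}{\sum_{j\in\Lambda_n}K((x-j/n)/h_n)},$$
and put
$$Z_n(x)=(nh_n)^{d/2}\big(g_n(x)-Eg_n(x)\big)=\langle w(x),\varepsilon\rangle,\qquad Z_n^*(x)=\langle w(x),\zeta\rangle.$$
Lemma 1 below shows that, under (4), the variables $\eta_N=\sum_{|k|<N}E(\varepsilon_0\varepsilon_k|\mathcal I)$ converge in $L^1$ to some $\eta\ge0$. It also shows that $\zeta$ is independent of $\mathcal I$ under any stationary coupling.

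The first proposition indicates the scope of (4).

**Proposition 1.**

(a) *Condition (3) implies (4), and the converse is false.*

(b) *If $\varepsilon$ is associated, then $\theta(1)=\sum_{k\in V_0^1}E(\varepsilon_0\varepsilon_k)$.*

(c) *Let $\varepsilon_i=f((\xi_{i+k})_k)$ with $\xi$ i.i.d. Let $\delta_k$ be the $L^2$ norm of the change in $\varepsilon_0$ when $\xi_k$ is replaced by an independent copy. Then $\theta(1)\le(\sum_k\delta_k)^2$.*

Thus (4) contains the conditions of Dedecker [9], of Newman [17], and of El Machkouri, Volný and Wu [12].

**Main theorem.** *Assume (4). There is a stationary coupling such that, for every kernel satisfying* **A)** *and every sequence $h_n\in(0,1]$ with $nh_n\to\infty$,*
$$\lim_{n\to\infty}\ \sup_{x\in[0,1]^d}\big\|Z_n(x)-\sqrt\eta\,Z_n^*(x)\big\|_2=0.\tag{5}$$

To our knowledge, (5) is new even under (3), and also for associated fields with summable covariances.

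**Corollary.** *Assume (4),* **A)** *and $nh_n\to\infty$.*

(i) *Under the coupling of the main theorem,*
$$\sup_{k\ge1}\ \sup_{x_1,\dots,x_k\in[0,1]^d}\ \frac1k\,W_2^2\Big((Z_n(x_l))_{l\le k},\ \sqrt\eta\,(Z_n^*(x_l))_{l\le k}\Big)\longrightarrow0.$$

(ii) *If $h_n\to0$ and $x_1,\dots,x_k$ are fixed and distinct, then $(Z_n(x_l))_{l\le k}$ converges $\mathcal I$-stably to $\sqrt\eta\,(\sigma(x_l)\tau_l)_{l\le k}$. Here $\tau$ is standard normal and independent of $\mathcal I$, and*
$$\sigma^2(x)=\frac{\int_{C_x}K^2}{(\int_{C_x}K)^2},\qquad C_x=\{u:\ u_r\le0\text{ if }x_r=0,\ \ u_r\ge0\text{ if }x_r=1\}.$$

Part (ii) is the theorem of [11] under weaker assumptions on the errors, the bandwidth and the kernel. At interior points $\sigma^2(x)=\sigma^2:=\int K^2$. At boundary points the constant $\sigma^2$ stated in [11] has to be replaced by $\sigma^2(x)$.

**Remark 1.** If $nh_n$ stays bounded, $g_n(x)$ averages boundedly many observations and has no Gaussian limit in general. For associated fields, (4) is necessary: without it $EZ_n(x)^2\to\infty$, by Proposition 1(b) and Fatou's lemma. Note that the supremum in (5) is outside the norm, and that no rate is claimed.

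On the way to the main theorem we obtain a bound for arbitrary weights.

**Proposition 2.** *Assume (4). For every $\delta>0$ there are a constant $C$ and a stationary coupling such that*
$$E\langle a,\varepsilon-\sqrt\eta\,\zeta\rangle^2\le\delta\|a\|^2+C\|\nabla a\|^2\qquad\text{for all }a\in\ell^2(\mathbb Z^d).\tag{6}$$

If the coupling may depend on $n$, the approximation therefore extends to any family of linear smoothers whose weights satisfy $\|\nabla a\|=o(\|a\|)$ uniformly.

**Remark 2.** Proposition 2 and the main theorem also hold for Bernoulli fields under Hannan's condition, which is the setting of [15]. This is shown in Section 3.3.

The last proposition shows that (5) does not follow from finite-dimensional convergence.

**Proposition 3.** *For $d=2$ there is a bounded, ergodic, orthonormal stationary field with the following properties. Conclusion (ii) of the corollary holds, with $\eta=1$, whenever $h_n\to0$ and $nh_n\to\infty$. If in addition $nh_n^2\to0$, then for any sequence of couplings*
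$$\liminf_n\ \sup_xE\big(Z_n(x)-Z_n^*(x)\big)^2\ge2\sigma^2.$$

## 3. Proofs

### 3.1 Proof of the main theorem

We first compare the vector of all block sums with a Gaussian vector, with an error per block that does not depend on the number of blocks. Duality turns this comparison into Proposition 2. An entropy argument then merges the couplings obtained at different scales. Condition (4) is assumed throughout.

#### *3.1.1 Consequences of the dependence condition*

**Lemma 1.**

(i) *$\theta(N)\to0$ as $N\to\infty$.*

(ii) *$\|E(\varepsilon_0G|\mathcal I)\|_1\le\theta(N)$ for every $G\in\mathcal L_N$.*

(iii) *$\eta_N$ converges in $L^1$ to some $\eta\ge0$, and $\|\eta-\eta_N\|_1\le2\theta(N)$. With $\kappa=E\varepsilon_0^2+2\theta(1)$,*
$$E\langle a,\varepsilon\rangle^2\le\kappa\|a\|^2\qquad\text{for all }a\in\ell^2(\mathbb Z^d).\tag{7}$$

(iv) *Under a stationary coupling, $\zeta$ is independent of $\mathcal I$.*

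*Proof.* (i) The sequence $\theta(N)$ is non-increasing. Suppose that it stays above some $c>0$. We can then choose successively $G_1,G_2,\ldots\in\mathcal L_1$, depending on disjoint sets of coordinates, with $E(\varepsilon_0G_q)>c$. The sum $G_1+\dots+G_p$ still belongs to $\mathcal L_1$. Hence $\theta(1)\ge pc$ for all $p$, contrary to (4).

(ii) It suffices to prove $E(\chi\varepsilon_0G)\le\theta(N)$ for every $\mathcal I$-measurable $\chi$ with $|\chi|\le1$. By truncation we may assume that $G$ is bounded. Given $t>0$, choose a local Lipschitz function $\chi'$ with $|\chi'|\le1$ and $\|\chi-\chi'\|_2\le t$. Let $\bar\chi$ be the average of $p$ shifts of $\chi'$ which depend on disjoint subsets of $V_0^N$.

Since $\chi$ is invariant, $\|\chi-\bar\chi\|_2\le t$. Also $|\bar\chi|\le1$ and $\mathrm{Lip}(\bar\chi)\le\mathrm{Lip}(\chi')/p$. Testing $\theta(N)$ with $\bar\chi G$ gives
$$E(\chi\varepsilon_0G)\le\theta(N)\big(1+\|G\|_\infty\mathrm{Lip}(\chi')/p\big)+t\|G\|_\infty\|\varepsilon_0\|_2.$$
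Let $p\to\infty$ and then $t\to0$.

(iii) We have $E(\varepsilon_0\varepsilon_k|\mathcal I)=E(\varepsilon_0\varepsilon_{-k}|\mathcal I)$. So for finitely supported coefficients $c_k=c_{-k}\in[-1,1]$, part (ii) gives
$$\Big\|\sum_{|k|\ge N}c_kE(\varepsilon_0\varepsilon_k|\mathcal I)\Big\|_1\le2\theta(N).$$
This proves the convergence of $\eta_N$ and the error bound. The choice $c_k=m^{-d}\#(\Lambda_m\cap(\Lambda_m+k))$ shows that $m^{-d}E((\sum_{i\in\Lambda_m}\varepsilon_i)^2|\mathcal I)\to\eta$ in $L^1$, whence $\eta\ge0$. Choosing signs for the $c_k$ gives $\sum_k|E(\varepsilon_0\varepsilon_k)|\le\kappa$, which implies (7).

(iv) For $B\in\mathcal I$ and bounded measurable $f$, stationarity gives
$$E\big(\mathbf 1_Bf(\zeta)\big)=E\Big(\mathbf 1_B\,m^{-d}\sum_{k\in\Lambda_m}f(T^k\zeta)\Big).$$
The right side tends to $P(B)Ef(\zeta)$, because $\zeta$ is ergodic. $\square$

We fix a finite, non-negative, $\mathcal I$-measurable version of $\eta$.

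#### *3.1.2 Lindeberg's method in arbitrary dimension*

When $m$ divides $L$, let $\mathcal B$ be the partition of $\Lambda_L$ into cubes of side $m$. Put $M=m^d$ and $X=(X_b)_{b\in\mathcal B}$, where $X_b=M^{-1/2}\sum_{i\in b}\varepsilon_i$. Let $\tau$ be standard normal in $\mathbb R^{\mathcal B}$. We write $C_b^\infty$ for the smooth functions which are bounded together with each derivative.

**Lemma 2.** *Let $s\ge0$ and $\gamma>\frac12E|\eta-s|$. There is an $m$ such that, for every multiple $L$ of $m$ and every $F\in C_b^\infty(\mathbb R^{\mathcal B})$ with $|\partial_b\partial_cF|\le1$ for all $b,c\in\mathcal B$,*
$$|EF(X)-EF(\sqrt s\,\tau)|\le\gamma\,\#\mathcal B.$$

We run through the sites in lexicographic order and separate the near past from the far past, as in [9]. We also use a random remaining variance, a device known from martingale central limit theorems (see [4]). To get uniformity in $L$, we choose this variance to be a Lipschitz function of the past whose fluctuations are bounded deterministically.

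*Proof.* **The variance increments.** Fix $t>0$ and $N\ge2$ with $\theta(N)\le t$. Put
$$V=V_0^1\setminus V_0^N,\qquad\Psi=\varepsilon_0^2+2\varepsilon_0\sum_{k\in V}\varepsilon_k,$$
so that $E(\Psi|\mathcal I)=\eta_N$. Truncating the coordinates in $\Psi$ at a high level gives a bounded local Lipschitz function $\psi$ with $\|\Psi-\psi\|_1\le t$. By the mean ergodic theorem there is an $\ell$ such that $\bar\psi=\ell^{-d}\sum_{k\in\Lambda_\ell}\psi\circ T^{-k}$ satisfies $\|\bar\psi-E(\psi|\mathcal I)\|_1\le t$. Define
$$\phi=\psi-\bar\psi+s,\qquad\phi_j=\phi\circ T^j.$$
The function $\phi$ is bounded, local and Lipschitz, and it depends only on coordinates $j\le_{lex}0$. Moreover
$$\|\Psi-\phi\|_1\le E|\eta-s|+5t.\tag{8}$$
In the rest of the proof, $C$ and the constants in $O(\cdot)$ may depend on these choices. They do not depend on $m$, $L$, $F$ or the site.

Let $\Sigma$ be a lexicographic initial segment of a cube $b\in\mathcal B$. Each line parallel to an axis meets $\Sigma$ in an interval. Hence $\#(\Sigma\triangle(\Sigma-k))\le2d\ell m^{d-1}$ for $k\in\Lambda_\ell$. For large $m$ it follows that, at *every* configuration $\omega$,
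$$\Big|\sum_{j\in\Sigma}(\phi_j-s)\Big|\le2d\ell m^{d-1}\sup|\psi|\le tM.\tag{9}$$

**The interpolation.** For $z\in\mathbb R^{\mathcal B}$ and $v\in[0,\infty)^{\mathcal B}$, let
$$U(z,v)=EF\big((z_c+\sqrt{v_c}\,\tau_c)_{c\in\mathcal B}\big).$$
Subscripts of $U$ denote derivatives in $z$. We have $|U_{bc}|\le1$ and $\partial U/\partial v_c=\frac12U_{cc}$. On the convex set $\{\min_cv_c\ge t\}$, Gaussian integration by parts bounds each third and fourth partial derivative in $z$ by a constant depending only on $t$.

For $i\in\Lambda_L$ and $c\in\mathcal B$, set
$$z^i_c=M^{-1/2}\sum_{j\in c,\ j<_{lex}i}\varepsilon_j,\qquad v^i_c=s+2t-M^{-1}\sum_{j\in c,\ j<_{lex}i}\phi_j.$$
At the first site this state is $(0,(s+2t)\mathbf 1)$. After the last site it is $(X,v^\infty)$, say. By (9), $v_c^i\ge t$ and $t\le v_c^\infty\le3t$ at every configuration.

Fix a site $i$, let $b$ be its cube, and write $(z,v)=(z^i,v^i)$. Passing the site $i$ adds $M^{-1/2}\varepsilon_i$ to $z_b$ and subtracts $M^{-1}\phi_i$ from $v_b$. Let $\Delta_i$ be the resulting increment of $U$. Put
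$$\lambda_i=1+|\varepsilon_i|+\sum_{k\in V}|\varepsilon_{i+k}|,\qquad r_i=\lambda_i^2\,(1\wedge M^{-1/2}\lambda_i).$$
Then $r_i\ge M^{-1/2}$, and $Er_i=Er_0\to0$ as $m\to\infty$ by dominated convergence. Taylor's formula gives
$$\Delta_i=\frac{\varepsilon_i}{\sqrt M}\,U_b(z,v)+\frac{\varepsilon_i^2-\phi_i}{2M}\,U_{bb}(z,v)+O\Big(\frac{r_i}M\Big).\tag{10}$$

**The far past.** Let $(\tilde z,\tilde v)$ be the value of $(z^i,v^i)$ when the coordinates in $i+V$ are replaced by $0$. It is a local function of the coordinates in $i+V_0^N$, and $\min_c\tilde v_c\ge t$.

Each coordinate enters boundedly many of the $\phi_j$. So changing one coordinate by $u$ changes $\tilde z$ by at most $M^{-1/2}|u|$, and $\tilde v$ by at most $CM^{-1}|u|$, in $\ell^1$ norm. Hence $\mathrm{Lip}(U_b(\tilde z,\tilde v))\le M^{-1/2}+CM^{-1}$. By stationarity and the choice of $N$,
$$\big|E\big(M^{-1/2}\varepsilon_iU_b(\tilde z,\tilde v)\big)\big|\le\frac{t+CM^{-1/2}}M.\tag{11}$$

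**The near past.** We have $\|z-\tilde z\|_{\ell^1}\le M^{-1/2}\lambda_i$. Since $\phi$ is bounded and local, we also have $\|v-\tilde v\|_{\ell^1}\le C/M$. Therefore $|U_b(z,v)-U_b(\tilde z,\tilde v)|\le CM^{-1/2}\lambda_i$. With (10) and (11), this gives $|E\Delta_i|\le C/M$ at every site.

If $i+V\subset b$, then $z$ and $\tilde z$ differ only in the coordinate $b$. In this case
$$\frac{\varepsilon_i}{\sqrt M}\big(U_b(z,v)-U_b(\tilde z,\tilde v)\big)=\frac{\varepsilon_i}M\sum_{k\in V}\varepsilon_{i+k}\,U_{bb}(z,v)+O\Big(\frac{r_i}M\Big).$$
The second order terms add up to $(2M)^{-1}(\Psi\circ T^i-\phi_i)U_{bb}(z,v)$. Since $|U_{bb}|\le1$,
$$M|E\Delta_i|\le\tfrac12\|\Psi-\phi\|_1+t+CEr_0.$$

**Summation.** In each cube, at most $Cm^{d-1}$ sites fail to satisfy $i+V\subset b$. Summing over $i$ and using (8), we get
$$\big|EU(X,v^\infty)-U(0,(s+2t)\mathbf 1)\big|\le\#\mathcal B\,\Big(\tfrac12E|\eta-s|+\tfrac72t+CEr_0+\frac Cm\Big).$$
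Because $|\partial U/\partial v_c|\le\frac12$, replacing $v^\infty$ by $0$ and $s+2t$ by $s$ costs at most $\frac52t\,\#\mathcal B$. Now $U(X,0)=F(X)$ and $U(0,s\mathbf 1)=EF(\sqrt s\,\tau)$. It remains to choose $t$ small and then $m$ large. $\square$

#### *3.1.3 From test functions to stationary couplings*

The next inequality is due to Rio [18] on the line, and to Bołbotowski and Bouchitté [3] in any dimension. We need it with bounded test functions, so we include a proof based on the regularization of Lasry and Lions [16].

**Lemma 3.** *For square-integrable random vectors $X,X'$ in a Euclidean space,*
$$W_2^2(X,X')\le4\sup\{Ef(X)-Ef(X'):\ f\in C_b^\infty,\ -I\le\mathrm{Hess}\,f\le I\}.$$

*Proof.* By Kantorovich duality, $\frac12W_2^2$ is the supremum of $Eu_0(X)-Eu_1(X')$ over bounded continuous functions with $u_0(x)-u_1(y)\le\frac12\|x-y\|^2$. For such a pair, put
$$u(x)=\inf_y\big(u_1(y)+\tfrac12\|x-y\|^2\big),\qquad f(z)=\sup_x\big(u(x)-\|x-z\|^2\big).$$
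Then $u_0\le u\le f\le u_1$, so $Eu_0(X)-Eu_1(X')\le Ef(X)-Ef(X')$.

The function $f+\|\cdot\|^2$ is a supremum of affine functions, hence convex. The function
$$f(z)-\|z\|^2=\sup_x\Big(u(x)-\tfrac12\|x\|^2-\tfrac12\|x-2z\|^2\Big)$$
is concave, because the expression in brackets is jointly concave in $(x,z)$. The Gaussian mollifications of $f/2$ are therefore admissible test functions, and they converge boundedly to $f/2$. $\square$

Let $\Pi_m$ be the orthogonal projection of $\mathbb R^{\Lambda_L}$ onto the functions constant on the cubes of $\mathcal B$. For a finitely supported $a:\mathbb Z^d\to\mathbb R^p$, define a linear map on $\mathbb R^{\Lambda_L}$ by
$$Ay=\Big(\sum_{i\in\Lambda_L}a_{i-k}\,y_i\Big)_{k\in\mathbb Z^d}.$$
Its range is finite-dimensional. Its columns $A_i$ satisfy $\|A_i\|=\|a\|$, and $\|A_i-A_j\|\le D_m(a)$ when $i$ and $j$ lie in the same cube. Fields are restricted to $\Lambda_L$ when these operators are applied to them.

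The averaging used in the next lemma is standard in the theory of Ornstein's distance (see [14]).

**Lemma 4.** *Let $S$ be either $\eta$ or a non-negative constant, and let $R=\varepsilon-\sqrt S\,\zeta$. For $L$ in an infinite set of positive integers, let $\pi_L$ be a coupling under which $\zeta$ is independent of $S$. Then there is a stationary coupling $\pi$ such that*
$$E_\pi\|\langle a,R\rangle\|^2\le2\limsup_LL^{-d}E_{\pi_L}\|A\Pi_mR\|^2+4(\kappa+ES)\,D_m(a)^2\tag{12}$$
*for every $a$ as above and every $m$ which divides all but finitely many $L$.*

*Proof.* Regard a coupling as a law of $(\varepsilon,\eta,\zeta)$, with the shifts leaving $\eta$ fixed. The laws of $(\varepsilon,\eta)$ and of $\zeta$ are prescribed, so the couplings form a convex, weakly compact set. Let $\pi$ be a limit point of the averages of the shifts of $\pi_L$ by $k\in\Lambda_L$. It is stationary.

Dropping the $o(L^d)$ shifts for which $a^k$ is not supported in $\Lambda_L$ does not change the limit. The function $\|\langle a,R\rangle\|^2$ is non-negative and continuous in $(\varepsilon,\eta,\zeta)$. Hence
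$$E_\pi\|\langle a,R\rangle\|^2\le\limsup_LL^{-d}E_{\pi_L}\|AR\|^2.$$

The $i$-th column of $A(I-\Pi_m)$ is the average of $A_i-A_j$ over the sites $j$ in the cube of $i$. So the squared Hilbert–Schmidt norm of $A(I-\Pi_m)$ is at most $L^dD_m(a)^2$. By (7), $E_{\pi_L}\langle u,R\rangle^2\le2(\kappa+ES)\|u\|^2$ for all $u$. Applying this to each row gives
$$E_{\pi_L}\|A(I-\Pi_m)R\|^2\le2(\kappa+ES)L^dD_m(a)^2,$$
and (12) follows. $\square$

#### *3.1.4 Proof of Proposition 2*

**A coupling for one vector of weights.** Take $s,\gamma,m$ as in Lemma 2, and put $R=\varepsilon-\sqrt s\,\zeta$. Let $a:\mathbb Z^d\to\mathbb R^p$ be finitely supported and non-zero. We have
$$A\Pi_m\varepsilon=\sum_{b\in\mathcal B}X_bu_b,\qquad u_b=M^{-1/2}\sum_{i\in b}A_i,\qquad\|u_b\|^2\le M\|a\|^2.$$
If $f$ is a test function of Lemma 3, then Lemma 2 applies to $F(z)=f(\sum_bz_bu_b)/(M\|a\|^2)$. Consequently
$$W_2^2\big(A\Pi_m\varepsilon,\ \sqrt s\,A\Pi_m\zeta\big)\le4\gamma L^d\|a\|^2.$$
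Draw these two vectors from an optimal joint law. Then draw $\varepsilon$ and $\zeta$ from their conditional laws given the respective vectors. This defines a coupling $\pi_L$ for each multiple $L$ of $m$. Lemma 4 yields a stationary coupling $\pi$, depending on $a$, such that
$$E_\pi\|\langle a,R\rangle\|^2\le Q(a):=8\gamma\|a\|^2+4(\kappa+s)d^2m^2\|\nabla a\|^2.\tag{13}$$
The integer $m$ depends neither on $a$ nor on $p$.

**A coupling for all weights.** The stationary couplings form a compact convex set. For real finitely supported $a$, the map $\pi\mapsto E_\pi\langle a,R\rangle^2$ is affine. It is also continuous, because the fixed marginals make the integrand uniformly integrable. So for any such sequences $a_{(1)},\dots,a_{(p)}$, the vectors
$$\big(E_\pi\langle a_{(l)},R\rangle^2-Q(a_{(l)})\big)_{l\le p}$$
form a compact convex subset of $\mathbb R^p$.

Suppose that this set misses $(-\infty,0]^p$. By strict separation there are $c_l\ge0$ such that
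$$\sum_lc_l\big(E_\pi\langle a_{(l)},R\rangle^2-Q(a_{(l)})\big)>0$$
for every stationary $\pi$. This contradicts (13) for $a=(\sqrt{c_l}\,a_{(l)})_{l\le p}$. The closed sets $\{\pi:E_\pi\langle a,R\rangle^2\le Q(a)\}$ thus have the finite intersection property. By compactness, one stationary coupling satisfies (13) for all real finitely supported $a$.

**The random variance.** Choose a finite partition into sets $B\in\mathcal I$ of positive probability, and numbers $s_B\ge0$, such that $S=\sum_Bs_B\mathbf 1_B$ satisfies $E|\eta-S|\le\delta$.

Under $P(\cdot|B)$ the field is stationary, and it satisfies (4) by Lemma 1(ii). It is centred, as one sees by taking $G$ constant and arbitrarily large in that lemma. Its asymptotic variance is the same variable $\eta$.

Apply the previous step under each $P(\cdot|B)$, with $s=s_B$ and $\gamma=\frac12E(|\eta-s_B|\,|B)+\delta$. Mix the resulting couplings with weights $P(B)$. We obtain a stationary coupling with
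$$E\langle a,\varepsilon-\sqrt S\,\zeta\rangle^2\le12\delta\|a\|^2+C\|\nabla a\|^2.$$
By Lemma 1(iv),
$$E\big((\sqrt S-\sqrt\eta)^2\langle a,\zeta\rangle^2\big)\le E|S-\eta|\,\|a\|^2\le\delta\|a\|^2.$$
This gives (6) with $26\delta$ in place of $\delta$ for finitely supported $a$. By (7) and density it extends to $\ell^2$. $\square$

#### *3.1.5 One noise for all scales*

From now on $R=\varepsilon-\sqrt\eta\,\zeta$.

**Lemma 5.** *There are a stationary coupling, a constant $C$ and a sequence $\rho_j\to0$ such that, for all $j\ge0$ and all real finitely supported $a$,*
$$E\langle a,R\rangle^2\le\rho_j\,2^{-dj}\|a\|_{\ell^1}^2+C\,D_{2^j}(a)^2.\tag{14}$$

We use Talagrand's inequality [19] on the line: the quadratic cost of the monotone transport from a law $\nu$ to $\mathcal N(0,1)$ is at most twice the relative entropy of $\nu$ with respect to $\mathcal N(0,1)$. We apply it one coordinate at a time, as in his tensorization argument. Zhai [21] used that inequality to prove a high-dimensional central limit theorem for independent vectors.

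*Proof.* **Choice of scales.** If $a$ is constant on each cube $2^jk+\Lambda_{2^j}$, $k\in\mathbb Z^d$, then $\|\nabla a\|^2\le4d\,2^{-j}\|a\|^2$. By Proposition 2 there are positive numbers $t_j\to0$ and stationary couplings $\pi^{(j)}$ such that, for all these $a$,
$$E_{\pi^{(j)}}\langle a,R\rangle^2\le t_j^4\|a\|^2.\tag{15}$$
Replacing $t_j$ by $\max_{i\le j}2^{-(j-i)/4}t_i$, we may assume $t_{j+1}\ge2^{-1/4}t_j$.

Fix $L=2^J$ and put $n_j=L^d2^{-dj}$ for $0\le j\le J$. Choose an orthonormal (Haar) basis $(f_q)$ of $\mathbb R^{\Lambda_L}$ whose first $n_j$ vectors span the range of $\Pi_{2^j}$, for each $j$. Put $u_q=t_l$, where $l\le J$ is the largest index with $q\le n_l$. Then
$$\sum_{q\le n_j}u_q^{-2}\le\sum_{l=j}^Jn_lt_l^{-2}\le n_jt_j^{-2}\sum_{r\ge0}2^{-(d-1/2)r}\le4n_jt_j^{-2}.\tag{16}$$

**Transport from coarse to fine scales.** Let $(\tau_q)$ be independent standard normal variables, independent of $\varepsilon$. Define
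$$\nu_q=\sqrt{\eta+u_q^2(1+\eta)},\qquad\Xi_q=\frac{\langle f_q,\varepsilon\rangle+u_q\sqrt{1+\eta}\,\tau_q}{\nu_q}.$$
Given $\eta$, the vector $\Xi$ has a positive density. Let $F_q$ be the conditional distribution function of $\Xi_q$ given $\eta,\Xi_1,\dots,\Xi_{q-1}$. With $\Phi$ the standard normal distribution function, put $\Gamma_q=\Phi^{-1}(F_q(\Xi_q))$. The $\Gamma_q$ are independent standard normal variables, jointly independent of $\eta$.

Let $H_j(\eta)$ be the relative entropy of the conditional law of $(\Xi_q)_{q\le n_j}$ given $\eta$, with respect to the standard normal law. Talagrand's inequality and the chain rule for entropy give
$$\sum_{q\le n_j}E\big((\Xi_q-\Gamma_q)^2\,|\,\eta\big)\le2H_j(\eta).\tag{17}$$

**The entropy bound.** The quantity $H_j(\eta)$ depends only on the law of $(\eta,\Xi)$. To bound it, we may therefore realize $\varepsilon$ together with a white noise $\zeta'$ under $\pi^{(j)}$, and take $\tau$ independent of both. Define $\Xi'$ like $\Xi$, with $\sqrt\eta\,\zeta'$ in place of $\varepsilon$. By Lemma 1(iv), $\Xi'$ is standard normal given $\eta$.

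Given $(\varepsilon,\zeta')$, the vectors $\Xi$ and $\Xi'$ are Gaussian with the same diagonal covariance, whose entries are $u_q^2(1+\eta)/\nu_q^2$. The joint convexity of relative entropy yields
$$2H_j(\eta)\le\sum_{q\le n_j}\frac{E\big(\langle f_q,\varepsilon-\sqrt\eta\,\zeta'\rangle^2\,|\,\eta\big)}{u_q^2(1+\eta)}.$$
Together with (15), (16) and (17), this gives
$$\sum_{q\le n_j}E\big((1+\eta)(\Xi_q-\Gamma_q)^2\big)\le4t_j^2n_j\qquad\text{for all }j\le J.$$

**The coupling.** Set $\zeta=\sum_q\Gamma_qf_q$ on $\Lambda_L$, and complete it by independent standard normal variables outside $\Lambda_L$. This defines a coupling $\pi_L$ under which $\zeta$ is independent of $\eta$. We have
$$\langle f_q,R\rangle=\nu_q(\Xi_q-\Gamma_q)+(\nu_q-\sqrt\eta)\Gamma_q-u_q\sqrt{1+\eta}\,\tau_q.$$
Here $\nu_q^2\le C(1+\eta)$ and $0\le\nu_q-\sqrt\eta\le u_q\sqrt{1+\eta}$. Since $\eta$ is integrable,
$$E_{\pi_L}\|\Pi_{2^j}R\|^2\le C\,L^d\,2^{-dj}\sup_{l\ge j}t_l^2\qquad\text{for all }j\le J,$$
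with $C$ independent of $j$ and $J$. By Young's inequality, the operator norm of $A$ is at most $\|a\|_{\ell^1}$. Lemma 4, applied with $S=\eta$ and $m=2^j$, now gives (14). $\square$

#### *3.1.6 The kernel weights*

Put $\beta=nh_n$ and $K_i=K((nx-i)/\beta)$. All bounds in this step hold for large $n$, uniformly in $x\in[0,1]^d$.

By **A)**, $K$ is bounded away from zero on $[-r_0,r_0]^d$ for some $r_0\in(0,1]$. As $\beta\le n$, at least $(r_0\beta-1)^d$ sites of $\Lambda_n$ satisfy $|i-nx|\le r_0\beta$. Hence $\sum_{i\in\Lambda_n}K_i\ge c\beta^d$ with $c>0$. So $w(x)$ is the sequence $(K_i\mathbf 1_{\Lambda_n}(i))_i$ multiplied by a factor at most $C\beta^{-d/2}$. Also $\|w(x)\|_{\ell^1}=\beta^{d/2}$.

Fix $r\in(0,1)$ and let $|k|\le r\beta$. At most $Cr\beta^d$ sites of $\Lambda_n\triangle(\Lambda_n+k)$ have $K_i\ne0$. Let $\mathrm{osc}_r(u)$ be the oscillation of $K$ on the open cube with centre $u$ and side $4r$. If $\beta>1/r$, then $|K_{i-k}-K_i|\le\mathrm{osc}_r(u)$ for every $u$ in the cube with centre $(nx-i)/\beta$ and side $1/\beta$. These cubes tile $\mathbb R^d$, so
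$$\|w(x)^k-w(x)\|^2\le C\Big(r+\int\mathrm{osc}_r(u)^2\,du\Big)=:\epsilon(r).$$
By **A)** and dominated convergence, $\epsilon(r)\to0$ as $r\to0$.

Take the coupling of Lemma 5, which depends neither on $K$ nor on $h_n$. Choose $j=j_n$ with $r\beta/2<2^j\le r\beta$. Then (14) gives
$$\sup_xE\big(Z_n(x)-\sqrt\eta\,Z_n^*(x)\big)^2\le(2/r)^d\rho_{j_n}+C\epsilon(r).$$
Since $\beta\to\infty$, we have $j_n\to\infty$. Letting $n\to\infty$ and then $r\to0$ proves the main theorem. $\square$

### 3.2 Proof of the corollary

The quantity in (i) is at most the square of the supremum in (5).

For (ii), the weights $w(x_1),\dots,w(x_k)$ have disjoint supports when $n$ is large. Since $K$ is Riemann integrable, $\|w(x_l)\|^2\to\sigma^2(x_l)$. The vector $(Z_n^*(x_l))_l$ is therefore centred Gaussian, independent of $\mathcal I$, with covariance tending to $\mathrm{diag}(\sigma^2(x_l))$. Its product with $\sqrt\eta$ converges $\mathcal I$-stably to the stated limit. By (5), so does $(Z_n(x_l))_l$. $\square$

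### 3.3 Proofs of the remaining statements

*Proof of Proposition 1.* (a) Let $G\in\mathcal L_1$ depend on the sites $j_1,\dots,j_p$, listed so that $|j_1|\ge\dots\ge|j_p|$. Let $G_q$ be $G$ with the coordinates $j_{q+1},\dots,j_p$ set to zero. Then $G_0$ is constant. The difference $G_q-G_{q-1}$ depends only on coordinates in $V_0^{|j_q|}$, and it is bounded in absolute value by $|\varepsilon_{j_q}|$. Hence
$$E(\varepsilon_0G)=\sum_qE\big((G_q-G_{q-1})E_{|j_q|}(\varepsilon_0)\big)\le\sum_{k\in V_0^1}\|\varepsilon_kE_{|k|}(\varepsilon_0)\|_1.$$

To see that the converse fails, let $\varepsilon_i=\sum_{r\ge0}3^{-r}\xi_{i+re_1}$, where the $\xi_i$ are independent symmetric signs. By (c), condition (4) holds. But $\varepsilon_0$ is a function of $\varepsilon_{-Ne_1}$ for every $N\ge1$, and $|\varepsilon_i|\ge\frac12$. Every term of (3) is therefore at least $\frac14$.

(b) If $G\in\mathcal L_1$ depends on a finite set $J\subset V_0^1$, then $\sum_{j\in J}\varepsilon_j-G$ is non-decreasing in each coordinate. Association gives $E(\varepsilon_0G)\le\sum_{j\in J}E(\varepsilon_0\varepsilon_j)$, with equality for $G=\sum_{j\in J}\varepsilon_j$.

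(c) Reveal the $\xi_k$ one at a time, and expand $\varepsilon_0$ and $G$ in martingale differences. The difference attached to $\xi_k$ has $L^2$ norm at most that of the change caused by resampling $\xi_k$. This is $\delta_k$ for $\varepsilon_0$, and at most $\sum_j\delta_{k-j}$ for $G\in\mathcal L_1$. Orthogonality and the Cauchy–Schwarz inequality give the bound. $\square$

*Proof of Remark 2.* Under Hannan's condition the covariances are absolutely summable. There are also centred, finitely dependent fields $\varepsilon^{(p)}$, jointly stationary with $\varepsilon$, such that
$$\|\langle a,\varepsilon-\varepsilon^{(p)}\rangle\|_2\le c_p\|a\|\quad\text{for all }a,\qquad c_p\to0$$
([15], Lemmas 2.2 and 2.4 and the proof of Lemma 2.8, in the arXiv numbering). Taking normalized indicators of large cubes for $a$ shows that the asymptotic variances, which are constants here, satisfy $|\sqrt\eta-\sqrt{\eta^{(p)}}|\le c_p$.

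Each $\varepsilon^{(p)}$ satisfies (3), so Proposition 2 couples it with a white noise $\zeta$. Make $\zeta$ conditionally independent of $\varepsilon$ given $\varepsilon^{(p)}$. This preserves stationarity, and for large $p$ the triangle inequality gives (6) for $\varepsilon$. The passage from Proposition 2 to the main theorem uses (4) only through (7) and the integrability of $\eta$. $\square$

*Proof of Proposition 3.* We add a third factor to the product field of Wang and Woodroofe [20]. Let $\xi,\xi',\xi''$ be independent sequences of independent symmetric signs, and put
$$\varepsilon_{p,q}=\xi_p\,\xi'_q\,\xi''_{p+q}.$$
This field is stationary. It is ergodic because $T^{(1,1)}$ is mixing.

A product over two distinct sites has mean zero. So does a product over four distinct sites. Indeed, the factors $\xi$ and $\xi'$ cancel only if the sites are the corners of a rectangle, and then the smallest value of $p+q$ occurs just once. The moments of orders two and four are thus those of independent signs.

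Let $a$ be a fixed linear combination of $w(x_1),\dots,w(x_k)$, and put $\alpha_p=\sum_qa_{p,q}^2$. Then $\|a\|$ converges and $\max_p\alpha_p=O(1/(nh_n))$. Write $\langle a,\varepsilon\rangle=\sum_p\xi_pS_p$, where $S_p$ depends only on $(\xi',\xi'')$. We have $ES_p^2=\alpha_p$ and $ES_p^4\le3\alpha_p^2$, and the $S_p^2$ are uncorrelated. Hence $\sum_pS_p^2-\|a\|^2\to0$ and $\sum_pS_p^4\to0$ in probability. Lyapunov's theorem, applied conditionally on $(\xi',\xi'')$, and the Cramér–Wold device prove conclusion (ii).

Now let $nh_n^2\to0$. Choose $k\ge ch_n^{-2}$ points $x_l\in[\frac14,\frac34]^2\cap n^{-1}\mathbb Z^2$ whose weights have disjoint supports. These weights are translates of one another, with a common norm $\sigma_n\to\sigma$. The vector $Z^*=(Z_n^*(x_l))_l$ has law $\mathcal N(0,\sigma_n^2I_k)$. The vector $Z=(Z_n(x_l))_l$ satisfies $E\|Z\|^2=k\sigma_n^2$, and it takes at most $2^{4n}$ values. Let $z$ range over its non-zero values. Under any coupling, the usual bound for Gaussian maxima gives
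$$|E\langle Z,Z^*\rangle|\le\big(E\|Z\|^2\big)^{1/2}\Big(E\max_z\big\langle z/\|z\|,Z^*\big\rangle^2\Big)^{1/2}\le C\sqrt{kn}=o(k).$$
Therefore $k^{-1}E\|Z-Z^*\|^2\to2\sigma^2$. $\square$

## 4. Application

In image restoration, $g$ is the true image and (1) describes the noisy one. The smoothed image $g_n$ is often passed through a nonlinear map $\mathcal D$ which is 1-Lipschitz on $L^2([0,1]^d)$. Examples are total variation denoising, soft thresholding in an orthonormal basis, and projection onto a closed convex set. Such a map acts on all pixels at once, so a limit theorem at finitely many points does not describe its output.

Let $g_n^*$ be the estimator (2) computed from the data $g(i/n)+\sqrt\eta\,\zeta_i$. Since $(nh_n)^{d/2}(g_n-g_n^*)=Z_n-\sqrt\eta\,Z_n^*$, the main theorem and Fubini's theorem give
$$\sup_{g}\ \sup_{\mathcal D}\ (nh_n)^d\,E\big\|\mathcal D(g_n)-\mathcal D(g_n^*)\big\|_{L^2([0,1]^d)}^2\longrightarrow0.$$
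Thus the root mean integrated squared error of every such procedure equals its value under Gaussian white noise of variance $\eta$, up to $o((nh_n)^{-d/2})$. This holds uniformly over square-integrable images and over the procedures.

When $g$ is Lipschitz, $\eta$ can be estimated from one noisy image. Let $m\to\infty$ with $m^{d+2}=o(n^2)$. Choose $p_n\to\infty$ disjoint pairs $(b,b')$ of adjacent cubes of side $m$ in $\Lambda_n$, and set
$$a_{(b)}=(2m^d)^{-1/2}(\mathbf 1_b-\mathbf 1_{b'}),\qquad\hat\eta_n=\frac1{p_n}\sum_{(b,b')}\langle a_{(b)},Y\rangle^2.$$
The contribution of $g$ to $\langle a_{(b)},Y\rangle$ is $O(m^{d/2+1}/n)=o(1)$. We also have $\|a_{(b)}\|_{\ell^1}^2=2m^d$ and $D_{2^j}(a_{(b)})^2\le C2^j/m$. Using (14) as in Section 3.1.6, we obtain
$$\max_b\big\|\langle a_{(b)},Y\rangle-\sqrt\eta\,\langle a_{(b)},\zeta\rangle\big\|_2\to0.$$
The variables $\langle a_{(b)},\zeta\rangle$ are independent standard normal, and independent of $\eta$. The law of large numbers then gives $\hat\eta_n\to\eta$ in $L^1$.
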